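\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{axiom}{Axiom}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}\ }

\title{Habit Stocks from Bounded Dimension:\\ Stationary Preferences with Separable Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A history-dependent preference has a canonical recursive state, but that state need not be finite-dimensional. We determine when boundedly many continuous variables can summarize past consumption. The setting is a stationary preference with fading memory and a compact convex consumption set, under a separability axiom: whether a change in one part of the past matters does not depend on consumption before or after it. Such summaries exist if and only if, beyond finitely many lags, memory is a stock updated by $z\mapsto g(c)\alpha(z)$ in a simply connected nilpotent Lie group with a contractive automorphism $\alpha$. No algebraic or differentiable structure on memory is assumed. The reduced stock is unique up to isomorphism and translation, and no family of continuous summaries has smaller dimension. With at most two variables the stock is linear. With three, there is an example that no linear stock can reproduce. Even without separability, bounded dimension forces every past to be exactly offset by a fixed number of periods of consumption. Under state-contingent separability and persistence, we also characterize finite-dimensional memory whose updates depend on the physical states.
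\end{abstract}

\section{Introduction}

Dynamic programming with history-dependent preferences is practical when a few numbers can stand in for the past. Applied models obtain these numbers by assumption, most often through a habit stock $z_{t+1}=Az_t+g(c_t)$. Haskell~\cite{haskell} derives the state from preferences, by merging histories that no future comparison can distinguish. The resulting canonical preference-augmented (PA) state is the coarsest recursive state, but it is an abstract compact space. Its construction leaves open when boundedly many real variables suffice, and what those variables can be.

We answer both questions for stationary preferences whose memory of consumption is fading and separable. Here a bound on the dimension determines the law of motion. Apart from finitely many lags, the decision maker (DM) must be keeping a discounted product of past experiences in a nilpotent Lie group. Linear habit stocks are the commutative case, and they are the only case in dimensions one and two. Our hypothesis on dimension is weak: the summaries need only be continuous, may vary with the horizon, and need not admit recursive updates.

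\subsection{Contributions}

All results concern stationary preferences with fading memory and a compact convex consumption set.

\textit{Compensation.} Bounded dimension has behavioral content even without separability. It implies that all pasts can be brought to one common memory state in a fixed number of periods. It also implies that, after a fixed delay, small changes in consumption can be offset by changes in earlier consumption (Theorem~\ref{thm:comp}).

\textit{Classification.} For separable memory, bounded dimension, these two compensation properties, and a representation by lags and a nilpotent stock are equivalent (Theorem~\ref{thm:main}). The group, its smooth structure, and the finiteness of the lags are all conclusions.

\textit{Minimal dimension and identification.} The stock so obtained is determined by ordinal data, and its dimension is a lower bound for every family of continuous summaries (Theorem~\ref{thm:min}). In particular, separable memory that fits in two variables has a linear stock (Corollary~\ref{cor:linear}).

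\textit{State-contingent memory.} Suppose updates may depend on the physical states, and a state-contingent form of separability and persistence holds. Then $k$ variables suffice along every state path exactly when memory is a cumulative reward in a nilpotent group of dimension at most $k$ (Theorem~\ref{thm:state}).

\subsection{Related Literature}

\emph{History-dependent preferences.} Our starting point is the canonical equivalence of \cite[Section~4]{haskell}. That paper treats finite horizons and names infinite-horizon models with limited memory as a direction for further work. Our separability axiom adapts the independence postulates of Koopmans~\cite{koopmans} from rankings of futures to equivalence of pasts. The closest axiomatizations are those of Rozen~\cite{rozen} and He, Dyer and Butler~\cite{he}. They obtain linear habits from conditions on compensating or shifted consumption streams. We borrow the idea of compensation from Rozen, although our version is different and is derived from dimension. Dolgopolov, Karos and Lehrer~\cite{dkl} axiomatize dependence on past choice frequencies.

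\emph{State augmentation and realization.} Augmentation by cumulative reward is a standard device in risk-aware Markov decision processes~\cite{bo}. Fading memory is used here in the sense of Boyd and Chua~\cite{bc}. Grigoryeva and Ortega~\cite{go} construct canonical realizations on infinite pasts and describe them for linear filters. Zhou, Gao and Li~\cite{zgl} compute minimal augmentations within linear realizations. Nilpotent structures occur in the realization of finite Volterra series~\cite{crouch}, and discounted group-valued states are studied as fading-memory signatures~\cite{as,bloch}. Such states are therefore known as models. Our contribution is to prove that they are necessary. The statistical analogue is the passage from sufficient statistics of bounded dimension to exponential families~\cite{bnp}.

\emph{Topological groups and dimension.} Hilbert's fifth problem has versions for cancellative semigroups on manifolds~\cite{bh,hofmann}. We start with neither a manifold nor cancellation. Our covering lemma is a variant of the Lebesgue and Hex theorems~\cite{gale,karasev}. The group is built in the manner of Ore's group of fractions. The passage from finite coverings to local compactness follows an idea from the theory of compact approximate groups~\cite{machado}. The last step uses Siebert's theorem on contraction groups~\cite{siebert}.

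\subsection{Organization}

Section~\ref{sec:prelim} defines memory and its dimension. Section~\ref{sec:comp} derives compensation. Section~\ref{sec:stock} contains the classification and its consequences, and Section~\ref{sec:state} treats state-contingent updates. Examples and concluding remarks follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. The appendices contain the proofs.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Histories and Plans}

Let $\cS$ be a finite set of physical states, and let $\cC$ be a nonempty compact convex subset of a Euclidean space. Put $\Omega=\cS^{\mathbb N}$ and $\cH=\cC^{\mathbb N}$. All sequences are written \emph{newest entry first}, and all products carry the product topology.

A history is a pair $(\omega,x)\in\Omega\times\cH$. The first entry of $\omega$ is the current state, and $x$ is called a \emph{past}. Consuming $c$ and then observing $s$ leads to $(s\omega,cx)$. A \emph{word} is an element $w\in\cC^m$, where $m=|w|\geq0$. Juxtaposition denotes concatenation, also for sets. Plans are elements $f=(c,f_+)$ of the compact space $\cF=\prod_{j\geq0}\cC^{\cS^j}$, where $c$ is current consumption and $f_+(s)$ is the continuation after state $s$.

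\subsection{Preferences}

DM has a continuous weak order $\succeq$ on $\Omega\times\cH\times\cF$, with a continuous representation $U$. Preferences are \emph{stationary} because the same order applies at every date. They have \emph{fading memory} because continuity refers to the product topology.

Following \cite{haskell}, write $(\omega,x)\odot(\omega',x')$ if the current states agree and
\[
U(\sigma\omega,wx,f)=U(\sigma\omega',wx',f),\quad\forall m\geq0,\ \sigma\in\cS^m,\ w\in\cC^m,\ f\in\cF.
\]
This relation is closed, is preserved by common extensions, and does not depend on the choice of $U$.

\begin{defn}[Memory]
\label{defn:memory}
A \emph{memory} is a closed equivalence relation $\approx$ on $\cH$ such that $x\approx y$ implies $cx\approx cy$ for all $c\in\cC$. The \emph{consumption memory} of $\succeq$ is given by $x\approx y$ if and only if $(\omega,x)\odot(\omega,y)$ for all $\omega\in\Omega$.
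\end{defn}

\noindent
Sections~\ref{sec:comp} and~\ref{sec:stock} apply to any memory. Fix an initial past $x^0$.

\begin{defn}[Compressibility]
\label{defn:compress}
A memory is \emph{$k$-compressible} if for every $m$ there is a continuous summary $\phi_m:\cC^m\to\R^k$ such that $\phi_m(u)=\phi_m(v)$ implies $ux^0\approx vx^0$. It is \emph{compressible} if it is $k$-compressible for some $k$.
\end{defn}

\noindent
Suppose $U$ depends on $x$ only through a continuous state $\Sigma(x)\in\R^k$, and $\Sigma(cx)$ is a function of $(\Sigma(x),c)$. Then $\phi_m(u)=\Sigma(ux^0)$ is a summary. So compressibility is necessary for any such finite-dimensional augmentation.

\section{Compensation}
\label{sec:comp}

\subsection{Definition}

\begin{defn}[Compensation]
\label{defn:comp}
A memory \emph{admits compensation} if both of the following hold.
\begin{enumerate}
\item[(C1)] There are $t\geq1$ and $x^*\in\cH$ such that every $x\in\cH$ satisfies $ux\approx x^*$ for some $u\in\cC^t$.
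\item[(C2)] There is a word $a$ with the following property. For every $m$, each $b\in\cC^m$ has a neighborhood $V$ in $\cC^m$ such that, for all $b',b''\in V$, there are $x',x''\in\cH$ with $ab'x'\approx ab''x''$.
\end{enumerate}
\end{defn}

\noindent
Condition (C1) says that later consumption can offset any past exactly and in bounded time. Fading alone gives only an approximate offset. Condition (C2) runs in the other direction: once the word $a$ has elapsed, a small change in $b$ can be offset by changing what came before it.

\subsection{Main Result}

\begin{thm}[Dimension forces compensation]
\label{thm:comp}
Every compressible memory admits compensation.
\end{thm}

\noindent
If either condition fails, we can find $k+1$ blocks of dates, each with variations that the other blocks cannot offset. A fixed-point argument shows that $k$ continuous variables cannot record them all.

\section{Stock Representation}
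\label{sec:stock}

\subsection{Axiom}

\begin{axiom}[Separability]
\label{ax:sep}
(i) Let $u,v$ be words of equal length. If $ux\approx vx$ for one past $x$, then this holds for every past.

(ii) Let $x,y$ be pasts. If $wx\approx wy$ for one word $w$, then this holds for every word of the same length.
\end{axiom}

\noindent
The axiom concerns only whether a change matters. It does not require utility to be additive. It holds for any memory defined by equality of a family of linear functionals of the past.

Write $x\approx_\ell y$ if $wx\approx wy$ for all $w\in\cC^\ell$. This means that the difference between $x$ and $y$ is forgotten after $\ell$ periods. A memory is \emph{persistent} if $\approx_1$ equals $\approx$, in which case every $\approx_\ell$ equals $\approx$. We do not assume persistence in this section unless stated.

\subsection{Stocks}

An automorphism $\alpha$ of a topological group is \emph{contractive} if $\alpha^n(z)$ tends to the identity $e$ for every $z$. Simply connected groups are understood to be connected.

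\begin{defn}[Stock]
\label{defn:stock}
A \emph{stock} is a triple $(G,\alpha,g)$, where $G$ is a simply connected nilpotent Lie group, $\alpha$ is a contractive automorphism of $G$, and $g:\cC\to G$ is continuous. Its \emph{level} is the unique continuous map $Z:\cH\to G$ with
\begin{equation}
\label{eq:stock}
Z(cx)=g(c)\,\alpha(Z(x)).
\end{equation}
The stock is \emph{reduced} if $Z(\cH)$ has nonempty interior, and \emph{linear} if $G$ is abelian.
\end{defn}

\noindent
The level is the discounted product $g(x_1)\alpha(g(x_2))\alpha^2(g(x_3))\cdots$; see Appendix~\ref{app:background}. Exponential coordinates identify $G$ with $\R^d$ and make Eq.~\eqref{eq:stock} polynomial in $Z(x)$. A linear stock has the form $Z(cx)=AZ(x)+g(c)$, with $A$ invertible and of spectral radius less than one.

\subsection{Main Result}

\begin{thm}[Classification]
\label{thm:main}
Let $\approx$ be a memory satisfying Axiom~\ref{ax:sep}. The following are equivalent.
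\begin{enumerate}
\item[(i)] The memory is compressible.
\item[(ii)] The memory admits compensation.
\item[(iii)] There are an integer $L\geq0$ and a reduced stock whose level satisfies
\[
x\approx_L y\iff Z(x)=Z(y),\quad\forall x,y\in\cH.
\]
\end{enumerate}
If these conditions hold and the memory is persistent, then we may take $L=0$, and $Z$ induces a homeomorphism from $\cH/{\approx}$ onto $Z(\cH)$.
\end{thm}

\noindent
The proof measures the difference between two memory states by applying to the second the consumption that offsets the first. Separability makes this operation behave like division in a group. Condition (C2) supplies a finite-covering property. That property bounds the time in which a difference can be forgotten, and it makes the group locally compact. Fading supplies the contractive automorphism.

\subsection{Minimality}

\begin{thm}[Minimal dimension and uniqueness]
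\label{thm:min}
Let $\approx$ be a memory satisfying Axiom~\ref{ax:sep}, and let $L$ and $(G,\alpha,g)$ be as in Theorem~\ref{thm:main}(iii).
\begin{enumerate}
\item[(i)] If the memory is $k$-compressible, then $\dim G\leq k$. If it is persistent, then $\dim G$ is the least such $k$.
\item[(ii)] Let $(G',\alpha',g')$ be a stock whose level $Z'$ is constant on the classes of $\approx_L$. Then $Z'=z_0\,\Phi(Z)$ for some $z_0\in G'$ and some continuous homomorphism $\Phi:G\to G'$ with $\Phi\alpha=\alpha'\Phi$. If $Z'$ separates the classes, then $\Phi$ is injective. If in addition $(G',\alpha',g')$ is reduced, then $\Phi$ is an isomorphism.
\end{enumerate}
\end{thm}

\noindent
Thus the group and the decay rates, meaning the eigenvalues of the differential of $\alpha$, are ordinal invariants of the preference. Part (i) does not follow from counting dimensions, since a continuous map can raise dimension. We prove it by a degree argument.

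\begin{cor}[Linear habits]
\label{cor:linear}
For a $2$-compressible memory satisfying Axiom~\ref{ax:sep}, the stock in Theorem~\ref{thm:main} is linear. If the memory is moreover $1$-compressible and persistent, then there are a continuous $g:\cC\to\R$ and a scalar $A$ with $0<|A|<1$ such that
\[
x\approx y\iff\sum_{j\geq1}A^{j-1}g(x_j)=\sum_{j\geq1}A^{j-1}g(y_j).
\]
\end{cor}

\subsection{Dynamic Programming}

Under Theorem~\ref{thm:main}(iii), the state
\[
\xi(x)=\bigl(x_1,\ldots,x_L,Z(x_{L+1},x_{L+2},\ldots)\bigr)\in\cC^L\times G
\]
is continuous, updates recursively, and determines the class of $x$. Call $\succeq$ \emph{dynamically consistent} if weakly improving $f_+(s)$ at $(s\omega,cx)$ for every $s$ weakly improves $(c,f_+)$ at $(\omega,x)$.

\begin{cor}[Optimal policies]
\label{cor:dp}
Suppose $\succeq$ is dynamically consistent and its consumption memory is compressible and satisfies Axiom~\ref{ax:sep}. Suppose feasible consumption is a correspondence of $(\omega,\xi)$ with nonempty values and closed graph. Then some policy depending only on $(\omega,\xi)$ is optimal after every history. If $U$ and feasibility depend on $\omega$ only through the current state, the policy can be chosen to do so as well.
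\end{cor}

\section{State-Contingent Memory}
\label{sec:state}

Consumption memory requires two pasts to be equivalent along all state paths at once. We now let the equivalence vary with the state path, as it does when habits decay at a state-dependent rate.

\subsection{Axiom}

\begin{axiom}[State-contingent separability and persistence]
\label{ax:state}
(i) For $\sigma\in\cS^m$ and $u,v\in\cC^m$, whether $(\sigma\omega,ux)\odot(\sigma\omega,vx)$ holds depends on $(\omega,x)$ only through the first entry of $\omega$.

(ii) If $(s\omega,cx)\odot(s\omega,cy)$, then $(\omega,x)\odot(\omega,y)$.
\end{axiom}

\subsection{Main Result}

Fix an initial history $(\omega^0,x^0)$. For $\sigma\in\cS^m$ and $u,v\in\cC^m$, write $u\odot_\sigma v$ if $(\sigma\omega^0,ux^0)\odot(\sigma\omega^0,vx^0)$.

\begin{thm}[Cumulative representation]
\label{thm:state}
Let $\succeq$ be as in Section~\ref{sec:prelim} and satisfy Axiom~\ref{ax:state}. For each $k$, the following are equivalent.
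\begin{enumerate}
\item[(i)] For every $m$ and $\sigma\in\cS^m$, there is a continuous $\phi_\sigma:\cC^m\to\R^k$ such that $\phi_\sigma(u)=\phi_\sigma(v)$ implies $u\odot_\sigma v$.
\item[(ii)] There are a simply connected nilpotent Lie group $G$ with $\dim G\leq k$ and continuous maps $g_\sigma:\cC\to G$, indexed by nonempty finite state paths, such that the recursion
\[
Z_\emptyset=e,\qquad Z_{s\sigma}(cu)=g_{s\sigma}(c)\,Z_\sigma(u)
\]
satisfies $u\odot_\sigma v\iff Z_\sigma(u)=Z_\sigma(v)$ for all $\sigma,u,v$.
\end{enumerate}
\end{thm}

\noindent
One group serves all state paths, and each update uses only states already observed. For $k\leq2$ the group is a vector space, so memory is an ordinary sum of state-contingent rewards. Condition (i) holds whenever preferences have a continuous recursive factorization with a state in $\cS\times\R^k$ at every date.

\section{Examples}
\label{sec:examples}

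Let $\cC=[0,1]$, and let expectations refer to a fixed Markov kernel on $\cS$.

\begin{example}[Every stock occurs]
\label{ex:all}
Take any stock, with exponential coordinates $z_1,\ldots,z_d$. Let $\bar u(c,z)=u_0(c)+\sum_iz_ic^i$ with $u_0$ continuous. Let $U$ be the expected sum of these period utilities, discounted by $\delta\in(0,1)$. Then
\[
U(\omega,x,(c,f_+))-\delta\,\mathbb E\,U(s\omega,cx,f_+(s))=\bar u(c,Z(x)).
\]
The function $\bar u(\cdot,z)$ determines $z$, so $x\approx y$ if and only if $Z(x)=Z(y)$. This memory is separable and persistent.
\end{example}

\begin{example}[A nonlinear stock in dimension three]
Fix distinct $a,b\in(0,1)$ and consider
\[
z_1'=az_1+c,\qquad z_2'=bz_2+c,\qquad z_3'=ab\,z_3+b\,c\,z_2.
\]
The third variable records how much was consumed while the habit $z_2$ was high. This is a stock on the Heisenberg group, with product $zy=(z_1+y_1,z_2+y_2,z_3+y_3+z_1y_2)$, automorphism $\alpha(z)=(az_1,bz_2,abz_3)$, and $g(c)=(c,c,0)$.

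The differences $Z(x)^{-1}Z(y)$ project to a set containing segments in the directions $(1,1)$ and $(a,b)$. The subgroup they generate therefore maps onto $\R^2$. It contains all commutators, and so is the whole group. By Theorem~\ref{thm:min}, exactly three variables are needed.

No linear stock of any finite dimension determines this memory, even together with finitely many lags. If one did, cancelling the lags would show that $Z$ is a function of its level. Apply Theorem~\ref{thm:min}(ii) to the memory defined by that linear stock. Its reduced group would embed in an abelian group and also map onto the Heisenberg group, which is impossible. Hence the bound two in Corollary~\ref{cor:linear} is sharp.
\end{example}

\begin{example}[State-dependent habit]
Take the update $z'=a(s')z+(1-a(s'))c$ from \cite{haskell}, with $a(s')\in(0,1)$, and the utility of Example~\ref{ex:all}. Axiom~\ref{ax:state} holds. In Theorem~\ref{thm:state} we may take $G=\R$ and $g_\sigma(c)=(1-a(s_m))c/\prod_{i\leq m}a(s_i)$ for $\sigma=(s_m,\ldots,s_1)$.
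\end{example}

\begin{example}[Fading peak]
The update $z'=\max\{c,az\}$ with $a\in(0,1)$ defines a $1$-compressible memory, so Theorem~\ref{thm:comp} applies. Consuming $0$ preserves every difference, so each $\approx_L$ equals $\approx$. Consuming $1$ erases every difference, which Eq.~\eqref{eq:stock} cannot do. Thus Axiom~\ref{ax:sep} cannot be dropped from Theorem~\ref{thm:main}.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For stationary preferences with separable fading memory, assuming a finite-dimensional summary of past consumption amounts to assuming finitely many lags and a nilpotent stock. In dimensions one and two, this gives a foundation for linear habit dynamics with no axiom of linearity or smoothness.

The results have limits. We compress the consumption history and leave the physical-state history as it is. We give no bound on $L$, and for $L>0$ the state $\xi$ need not be minimal. Without separability we prove only compensation. Whether a weaker axiom leads to a classification by actions of Lie groups on homogeneous spaces is a natural next question.

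\begin{thebibliography}{99}
\bibitem{as} E. Abi Jaber and D. Sotnikov. Exponentially fading memory signature. arXiv:2507.03700.
\bibitem{bnp} O. Barndorff-Nielsen and K. Pedersen. Sufficient data reduction and exponential families. \emph{Math. Scand.}, 22:197--202, 1968.
\bibitem{bo} N. B\"auerle and J. Ott. Markov decision processes with average-value-at-risk criteria. \emph{Math. Methods Oper. Res.}, 74:361--379, 2011.
\bibitem{bloch} A. Bloch, B. Walker, J. Mouterde, S. Morley, S. N. Cohen, and T. Lyons. Extending SSMs with the exponentially weighted signature. arXiv:2603.19198.
\bibitem{bc} S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.}, 32:1150--1161, 1985.
\bibitem{bh} D. R. Brown and R. S. Houston. Cancellative semigroups on manifolds. \emph{Semigroup Forum}, 35:279--302, 1987.
\bibitem{crouch} P. E. Crouch. Dynamical realizations of finite Volterra series. \emph{SIAM J. Control Optim.}, 19:177--202, 1981.
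\bibitem{deimling} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{dkl} A. Dolgopolov, D. Karos, and E. Lehrer. History-dependent preferences: An axiomatic perspective. Center for Mathematical Economics Working Paper 762, Bielefeld, 2026.
\bibitem{komega} S. P. Franklin and B. V. Smith Thomas. A survey of $k_\omega$-spaces. \emph{Topology Proc.}, 2:111--124, 1977.
\bibitem{gale} D. Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{Amer. Math. Monthly}, 86:818--827, 1979.
\bibitem{go} L. Grigoryeva and J.-P. Ortega. Dimension reduction in recurrent networks by canonicalization. arXiv:2007.12141.
\bibitem{haskell} W. B. Haskell. History-dependent recursive preferences in Markov decision processes. arXiv:2607.16538, 2026.
\bibitem{he} Y. He, J. S. Dyer, and J. C. Butler. On the axiomatization of the satiation and habit formation utility models. \emph{Oper. Res.}, 61:1399--1410, 2013.
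\bibitem{hofmann} K. H. Hofmann. Semigroups and Hilbert's fifth problem. \emph{Math. Slovaca}, 44:365--377, 1994.
\bibitem{karasev} R. Karasev. Covering dimension using toric varieties. arXiv:1307.3437.
\bibitem{koopmans} T. C. Koopmans. Stationary ordinal utility and impatience. \emph{Econometrica}, 28:287--309, 1960.
\bibitem{machado} S. Machado. Good models, infinite approximate subgroups and approximate lattices. arXiv:2011.01829.
\bibitem{rozen} K. Rozen. Foundations of intrinsic habit formation. \emph{Econometrica}, 78:1341--1373, 2010.
\bibitem{siebert} E. Siebert. Contractive automorphisms on locally compact groups. \emph{Math. Z.}, 191:73--90, 1986.
\bibitem{zgl} B. Zhou, R. Gao, and Z.-Y. Li. Discrete history operators: Exact state-space realization for sequence memory. arXiv:2611.07396.
\end{thebibliography}

\appendix

\section{Mathematical Background}
\label{app:background}

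\subsection{Quotients and Direct Limits}

The quotient of a compact metrizable space by a closed equivalence relation is compact metrizable. We write $[K]$ for the image of a set $K$ in the quotient. A continuous map from a compact space onto a Hausdorff space is a quotient map. If compact sets $K_m$ decrease to $K$, then $[K_m]$ decreases to $[K]$. So if finitely many such limits $[K]$ have empty intersection, the same is true at some finite stage $m$.

For a memory with quotient $X$, each word acts by $\Gamma_w[x]=[wx]$. The action is jointly continuous, and $\Gamma_{uv}=\Gamma_u\Gamma_v$. By uniform continuity of the quotient map, the diameter of $\Gamma_w(X)$ tends to zero as $|w|\to\infty$.

\begin{thm}[Direct limits; see \cite{komega}]
\label{thm:komega}
Let $X_0\subseteq X_1\subseteq\cdots$ be compact Hausdorff spaces with continuous inclusions. Give their union $G$ the topology in which a set is open when its intersection with each $X_n$ is open in $X_n$. Then $G$ is Hausdorff and each $X_n$ is a subspace. A map on $G\times G$ is continuous if it is continuous on each $X_n\times X_n$.
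\end{thm}

\subsection{Lie Groups and Degree}

\begin{thm}[Siebert~\cite{siebert}]
\label{thm:siebert}
A connected locally compact Hausdorff group with a contractive bicontinuous automorphism is a simply connected nilpotent real Lie group.
\end{thm}

For such a group the exponential map is a diffeomorphism, so the differential of $\alpha$ has spectral radius below one. Hence $\alpha$ is a strict contraction for some complete left-invariant Riemannian metric. The maps $z\mapsto g(c)\alpha(z)$ then contract at a common rate. Since $g(\cC)$ is bounded, Eq.~\eqref{eq:stock} has a unique continuous solution. It satisfies
\begin{equation}
\label{eq:diff}
Z(wx)^{-1}Z(wy)=\alpha^{|w|}\bigl(Z(x)^{-1}Z(y)\bigr).
\end{equation}

We use two further standard facts. A continuous local homomorphism from a simply connected Lie group to a Lie group agrees near $e$ with a continuous homomorphism. A continuous bijective homomorphism of connected Lie groups is an isomorphism. We also use the usual properties of the Brouwer degree $\deg(F,D,y)$; see \cite[Chapter~1]{deimling}.

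\section{Proofs for Section~\ref{sec:comp} (Compensation)}

\begin{lem}[A full fiber]
\label{lem:fiber}
Let $Q_0,\ldots,Q_k$ be nonempty compact convex subsets of Euclidean spaces, let $Q=\prod_jQ_j$, and let $\phi:Q\to\R^k$ be continuous. Then some fiber of $\phi$ projects onto some factor $Q_j$.
\end{lem}

\begin{proof}
Suppose not. For each $y\in\phi(Q)$ and each $j$, there is $b\in Q_j$ such that the compact set $\phi(\{q:q_j=b\})$ misses a neighborhood of $y$. By compactness, there is $\epsilon>0$ such that each cube of side at most $\epsilon$ that meets $\phi(Q)$ misses such a set for each $j$.

For $j=0,\ldots,k$, shift the grid of side $\epsilon$ by $\epsilon j/(k+1)$ in every coordinate, and shrink its closed cubes slightly so that they are disjoint. Call this family $\mathcal U_j$. Each of the $k$ coordinates of a point falls in a gap for at most one $j$. Hence the $k+1$ families cover $\R^k$.

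To each cube of $\mathcal U_j$ that meets $\phi(Q)$, assign a point $b\in Q_j$ such that the cube misses $\phi(\{q_j=b\})$. Extend this assignment to a continuous $\psi_j:\R^k\to Q_j$, using Tietze's theorem and the nearest-point projection. By Brouwer's theorem there is $q\in Q$ with $q_j=\psi_j(\phi(q))$ for all $j$. The point $\phi(q)$ lies in a cube of some $\mathcal U_j$, and $q_j$ is the point assigned to that cube. This contradicts the assignment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}

Let the memory be $k$-compressible.

\step{Step 1: Condition (C1)}
Suppose (C1) fails, so that $\bigcap_x[\cC^tx]=\emptyset$ for every $t\geq1$. For each $t$, finitely many pasts already give an empty intersection. Truncating them sufficiently late gives $m\geq1$ and a finite $B\subseteq\cC^m$ with $\bigcap_{b\in B}[\cC^tb\cH]=\emptyset$.

Starting from $t_0=1$, choose in this way $m_j$ and $B_j\subseteq Q_j=\cC^{m_j}$ for $j=0,\ldots,k$, with
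\[
\bigcap_{b\in B_j}[\cC^{t_j}b\cH]=\emptyset,\qquad t_{j+1}=t_j+m_j.
\]
Fix $c\in\cC$ and apply Lemma~\ref{lem:fiber} to $q\mapsto\phi_{t_{k+1}}(cq_0\cdots q_k)$. Some fiber projects onto some $Q_j$. On this fiber the class $[cq_0\cdots q_kx^0]$ is constant. It therefore belongs to the $j$th empty intersection, a contradiction.

\step{Step 2: Condition (C2)}
Suppose (C2) fails. Then for every word $a$ there is a word $b$ such that $\bigcap_{b'\in V}[ab'\cH]=\emptyset$ for every neighborhood $V$ of $b$. Choose such words $b_0,\ldots,b_k$ successively, taking $b_j$ for $a_j=b_0\cdots b_{j-1}$, with $a_0$ empty.

Now choose compact convex neighborhoods $Q_j$ of $b_j$ in the order $j=k,\ldots,0$. Given $Q_j$, compactness yields a finite $B_j\subseteq Q_j$ with $\bigcap_{b\in B_j}[a_jb\cH]=\emptyset$. It then yields a compact product neighborhood $N_j$ of $a_j$ with
\[
\bigcap_{b\in B_j}[N_jb\cH]=\emptyset.
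\]
Take the neighborhoods that remain to be chosen small enough that $Q_0\times\cdots\times Q_{j-1}\subseteq N_j$.

Apply Lemma~\ref{lem:fiber} to a summary restricted to $\prod_jQ_j$. As in Step~1, the class of the resulting fiber lies in one of these empty intersections, a contradiction. \qed

\section{Proofs for Section~\ref{sec:stock} (Stock Representation)}

\subsection{Differences and Finite Lags}

Assume Axiom~\ref{ax:sep}, (C1), and (C2). The relations $\approx_\ell$ increase with $\ell$, and each is a memory satisfying Axiom~\ref{ax:sep}(i) and (C1). Fix any $\ell\geq|a|$. By Axiom~\ref{ax:sep}(ii), $\approx_\ell$ satisfies (C2) with the empty word in place of $a$. On $X=\cH/{\approx_\ell}$, Axiom~\ref{ax:sep}(i) reads:
\begin{equation}
\label{eq:onepoint}
\text{if }|u|=|v|\text{ and }\Gamma_uy=\Gamma_vy\text{ for one }y\in X,\text{ then }\Gamma_u=\Gamma_v.
\end{equation}
Let $e=[x^*]$. For each $y\in X$ choose $\kappa(y)\in\cC^t$ with $\Gamma_{\kappa(y)}y=e$. Define
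\[
p=\kappa(e),\qquad\beta=\Gamma_p,\qquad\lambda(y,z)=\Gamma_{\kappa(y)}z.
\]
By Eq.~\eqref{eq:onepoint}, $\lambda$ does not depend on the choice of $\kappa$. Since $\beta(e)=e$, the sets $\beta^n(X)$ decrease to $\{e\}$ and their diameters tend to zero.

\begin{lem}[Difference map]
\label{lem:lambda}
(i) The map $\lambda$ is continuous, $\lambda(y,y)=e$, and $\lambda(e,z)=\beta(z)$.

(ii) The value $\lambda(\Gamma_wy,\Gamma_wz)$ depends on $w$ only through $|w|$. It equals $\beta^n\lambda(y,z)$ when $|w|=nt$.

(iii) For every $n\geq1$, $X$ is a finite union of closed sets $Y$ such that $\beta\lambda(y,z)\in\beta^n(X)$ for all $y,z\in Y$.
\end{lem}

\begin{proof}
(i) If $(y_i,z_i)\to(y,z)$, every limit point $u$ of $\kappa(y_i)$ satisfies $\Gamma_uy=e$. Hence $\lambda(y_i,z_i)\to\lambda(y,z)$. The two identities are immediate.

(ii) For all $w$ of a given length, the words $\kappa(\Gamma_wy)w$ have equal length and send $y$ to $e$. By Eq.~\eqref{eq:onepoint} they agree at $z$. If $|w|=nt$, the word $p^n\kappa(y)$ has this length too and also sends $y$ to $e$.

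(iii) Cover $\cC^{nt}$ by finitely many compact neighborhoods $V$ as in (C2). The compact sets $Y=[V\cH]$ cover $X$. Take $y=\Gamma_{b'}y'$ and $z=\Gamma_{b''}z'$ with $b',b''\in V$. Choose $y_1,y_2$ with $\Gamma_{b'}y_1=\Gamma_{b''}y_2$, and let $u\in\cC^t$ send this common point to $e$. By Eq.~\eqref{eq:onepoint},
\[
\Gamma_{ub'}=\beta^n\Gamma_{\kappa(y_1)},\qquad\Gamma_{ub''}=\beta^n\Gamma_{\kappa(y_2)}.
\]
Thus $\Gamma_uy=\beta^ny''$ and $\Gamma_uz=\beta^nz''$ for some $y'',z''\in X$. Part (ii) gives $\beta\lambda(y,z)=\lambda(\Gamma_uy,\Gamma_uz)=\beta^n\lambda(y'',z'')$.
\end{proof}

\begin{lem}[Finite lags]
\label{lem:lags}
There is $L\geq|a|$ such that $\approx_{L'}$ equals $\approx_L$ for all $L'\geq L$.
\end{lem}

\begin{proof}
\step{Step 1: The increasing sets $K_m=\{y\in X:\beta^my=e\}$ stabilize}
Otherwise, for arbitrarily large $m$ there is $y\in K_{m+1}\setminus K_m$. The point $\beta^my\neq e$ lies in $\beta^j(X)$ for a largest $j\geq m$. Write it as $\beta^jy_j$. We obtain infinitely many indices $j$ with
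\[
\beta^{j+1}y_j=e,\qquad\beta^jy_j\notin\beta^{j+1}(X).
\]
Apply Lemma~\ref{lem:lambda}(iii) with $n=3$. Infinitely many of these indices have $y_j$ in a single set $Y$. So two of them satisfy $j\geq i+2$ and $\beta\lambda(y_i,y_j)\in\beta^3(X)$. Since $\beta^{j-1}y_i=e$,
\[
\beta^jy_j=\lambda(\beta^{j-1}y_i,\beta^{j-1}y_j)=\beta^{j-1}\lambda(y_i,y_j)\in\beta^{j+1}(X),
\]
a contradiction. Let $K_M$ be the largest of the sets $K_m$.

\step{Step 2: A uniform forgetting time}
Suppose $x\approx_{L'}x'$ for some $L'$, and let $y=[x]$ and $z=[x']$. Then $\beta^ny=\beta^nz$ for large $n$, so $\beta^n\lambda(y,z)=e$. By Step~1, $\beta^M\lambda(y,z)=e$. The word $p^M\kappa(y)$ therefore sends both $y$ and $z$ to $e$. Axiom~\ref{ax:sep}(ii) gives $x\approx_Lx'$ for $L=\ell+(M+1)t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:comp} shows that (i) implies (ii). Under (iii), the maps $u\mapsto\xi(ux^0)$ are summaries of fixed dimension, which gives (i). The last assertion of the theorem follows from (iii) and compactness.

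Assume (ii). Take $L$ from Lemma~\ref{lem:lags}, and use the preceding notation with $\ell=L$. Every $\Gamma_w$ is now injective on $X$. Indeed, $wx\approx_Lwx'$ implies $x\approx_{L+|w|}x'$ by Axiom~\ref{ax:sep}(ii), and hence $x\approx_Lx'$.

\step{Step 1: The space $G$}
Let $G$ be the direct limit of the embeddings $X\xrightarrow{\beta}X\xrightarrow{\beta}\cdots$. Then $X\subseteq G$, the map $\beta$ extends to a homeomorphism of $G$, and $G$ is the increasing union of the compact sets $X_n=\beta^{-n}(X)$. For $y,z\in X_n$ define
\[
y\backslash z=\beta^{-n-1}\lambda(\beta^ny,\beta^nz).
\]
By Lemma~\ref{lem:lambda}(ii), this is independent of $n$ and satisfies $\beta(y\backslash z)=\beta y\backslash\beta z$. It is continuous by Theorem~\ref{thm:komega}.

\step{Step 2: The group law}
For $y,z,z'\in X$, Lemma~\ref{lem:lambda}(ii) with $w=\kappa(y)$ gives $\lambda(\lambda(y,z),\lambda(y,z'))=\beta\lambda(z,z')$. Hence, throughout $G$,
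\[
y\backslash y=e,\qquad e\backslash z=z,\qquad(y\backslash z)\backslash(y\backslash z')=z\backslash z'.
\]
These are the classical axioms for division in a group. To check this, put $T_y(z)=y\backslash z$ and $\bar y=y\backslash e$. Then $T_e$ is the identity, $T_{y\backslash z}T_y=T_z$, and $\bar{\bar y}=(y\backslash e)\backslash(y\backslash y)=y$. So $T_{\bar y}$ is a two-sided inverse of $T_y$, and $T_zT_y^{-1}=T_{y\backslash z}$. The maps $T_y$ thus form a group of permutations.

Since $T_y^{-1}(e)=y$, the bijection $y\mapsto T_y^{-1}$ transfers this group law to $G$, with $y^{-1}z=y\backslash z$. We conclude that $G$ is a Hausdorff topological group, $\beta$ is an automorphism, and
\begin{equation}
\label{eq:lambda}
\lambda(y,z)=\beta(y^{-1}z),\quad\forall y,z\in X.
\end{equation}

\step{Step 3: Local compactness}
Use Lemma~\ref{lem:lambda}(iii) with $n=m+2$ and Eq.~\eqref{eq:lambda}, and apply $\beta^{-m}$ to the resulting cover. This shows that $X_m$ is a finite union of closed sets $Y$ with $Y^{-1}Y\subseteq X$. For $y\in X_m$, the union of those $Y$ that contain $y$ is a neighborhood of $y$ in $X_m$. Hence
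\begin{equation}
\label{eq:nbhd}
yX\text{ contains a neighborhood of }y\text{ in }X_m.
\end{equation}
Let $O$ be the interior of $X$ relative to $X_2$. It contains $e$, by Eq.~\eqref{eq:nbhd}. The definition of division gives $X^{-1}\subseteq X_1$ and $XX\subseteq X_2$. For $y\in O$ and $m\geq2$, Eq.~\eqref{eq:nbhd} then shows that $X_2$ is a neighborhood of $y$ in $X_m$. Since $O$ is open in $X_2$, so is $O$. Thus $O$ is open in $G$, and $X$ is a compact neighborhood of $e$.

\step{Step 4: The Lie structure}
The space $X$ is connected because $\cH$ is, so $G$ is connected. The automorphism $\beta$ is contractive because $\beta^n(X)$ shrinks to $e$. By Theorem~\ref{thm:siebert}, $G$ is a simply connected nilpotent Lie group.

\step{Step 5: The one-period automorphism}
For $y,z\in X$ and $|w|=n$, put $\Delta_n(y,z)=(\Gamma_wy)^{-1}\Gamma_wz$. This does not depend on $w$, by Lemma~\ref{lem:lambda}(ii) and Eq.~\eqref{eq:lambda}. Define $\alpha:X\to G$ by $\alpha(z)=\Delta_1(e,z)$. Computing $\Delta_{t+1}(y,z)$ with the words $pc$ and $c\kappa(y)$ gives
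\begin{equation}
\label{eq:alpha}
\beta(\Delta_1(y,z))=\alpha(\lambda(y,z)).
\end{equation}
At $y=e$ this says $\beta\alpha=\alpha\beta$ on $X$. So $\alpha$ extends continuously to $G$, commuting with $\beta$, by $\alpha=\beta^{-n}\alpha\beta^n$ on $X_n$. Eqs.~\eqref{eq:lambda} and~\eqref{eq:alpha} now give
\[
\alpha(y^{-1}z)=\Delta_1(y,z)=\alpha(y)^{-1}\alpha(z),\quad\forall y,z\in X.
\]
Applying powers of $\beta^{-1}$ shows that $\alpha$ is a homomorphism of $G$.

Let $g(c)=\Gamma_ce$. Then $\Gamma_cz=g(c)\alpha(z)$, and by iteration $\Gamma_wz=(\Gamma_we)\alpha^{|w|}(z)$. Taking $w=p$ yields $\alpha^t=\beta$ on $X$, and hence on $G$. Therefore $\alpha$ is a contractive automorphism. The quotient map $Z:\cH\to X\subseteq G$ satisfies Eq.~\eqref{eq:stock}, and the stock is reduced by Step~3. This proves (iii). \qed

\subsection{Products of Continuous Maps}

Let $Q$ be a compact convex subset of a Euclidean space, and let $N\cong\R^d$ be a simply connected nilpotent Lie group. Call a continuous $F:Q\to N$ \emph{essential at $y$} if there are a bounded open $D\subseteq\R^d$ and a continuous $\chi:\overline D\to Q$ with $y\notin F\chi(\partial D)$ and $\deg(F\chi,D,y)\neq0$. Such a map attains all values near $y$. Having an image with interior does not suffice for this property, but the next lemma recovers it by taking products.

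\begin{lem}[Essential products]
\label{lem:degree}
For each $d\geq1$ there is an integer $n=n_d$ with the following property. Let $N$ be as above, and let $F_i:Q_i\to N$, $i=1,\ldots,n$, be continuous maps on compact convex sets whose images have nonempty interior. Then $(q_1,\ldots,q_n)\mapsto F_1(q_1)\cdots F_n(q_n)$ is essential at some point.
\end{lem}

\begin{proof}
For $d=1$, take $n_1=1$ and a segment joining two points with different values. For $d\geq2$ we use induction, with $n_d=3(n_{d-1}+1)$.

Choose a central one-parameter subgroup $R\cong\R$, and let $\pi:N\to N/R$ be the quotient map. The group $N/R$ is simply connected and nilpotent. Exponential coordinates give a homeomorphism $(\pi,\nu):N\to(N/R)\times\R$ such that $\nu|_R$ is a group isomorphism. Split the factors into three consecutive groups of size $n_{d-1}+1$, with products $E_1,E_2,E_3$.

\step{Step 1: Paths between points of one fiber}
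Write one of these products as $E(q,b)=E'(q)F(b)$, where $F$ is its last factor. Since $\pi$ is open, the induction hypothesis makes $\pi E'$ essential at some $y$. There is a point $b_0$ all of whose neighborhoods have $F$-image with nonempty interior. Otherwise the image of $F$ would be a finite union of nowhere dense compact sets. Freezing $b=b_0$ shows that $\pi E$ is essential at $y^*=y\,\pi F(b_0)$.

Any small convex neighborhood of $b_0$ contains $b,b'$ with $F(b)\neq F(b')$ and $\pi F(b)=\pi F(b')$. Since $\pi E'$ attains all values near $y$, we can choose $q$ with $\pi E(q,b)=y^*$. Along the segment from $(q,b)$ to $(q,b')$, the map $\pi E$ stays as close to $y^*$ as we wish. It equals $y^*$ at both ends, while $E$ takes different values there.

Choose $u_i\in N$ above the point $y^*$ found for $E_i$. Replace the three maps by
\[
E_1u_1^{-1},\qquad u_1E_2(u_1u_2)^{-1},\qquad u_1u_2E_3(u_1u_2u_3)^{-1}.
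\]
This only translates their product. We may thus assume $y^*=e$ for all three, with $\deg(\pi E_i\chi_i,D_i,e)\neq0$.

\step{Step 2: The group with the smallest gain}
Choose a symmetric open neighborhood $W$ of $e$ in $N/R$ that misses each $\pi E_i\chi_i(\partial D_i)$. Call a path in the domain of $E_i$ \emph{admissible} if $\pi E_i$ maps it into $W$ and maps both ends to $e$. Its \emph{gain} is the change in $\nu E_i$ from start to end. Let $h_i$ be the supremum of the gains. It is finite by compactness. It is positive by Step~1, since reversing a path changes the sign of its gain.

Fix $i$ with $h_i$ smallest. In each of the other two domains, choose an admissible path with gain greater than $h_i/2$.

By excision and additivity, some component $O$ of $\{x\in D_i:\pi E_i\chi_i(x)\in W\}$ has $\deg(\pi E_i\chi_i,O,e)\neq0$. The boundary $\partial O$ is mapped outside $W$. Any two solutions of $\pi E_i\chi_i=e$ in $O$ are joined by a path in $O$, whose image under $\chi_i$ is admissible. So the values of $\nu E_i\chi_i$ at these solutions lie in an interval of length $h_i$.

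\step{Step 3: Raising the degree by one dimension}
Define $H:\overline O\times[0,1]\to N$ by evaluating $E_1E_2E_3$ as follows. The $i$th argument is $\chi_i(x)$. As $s$ runs from $0$ to $1$, the other two arguments traverse their chosen paths, one after the other.

At each $s$, one of those two factors lies in $R$ and the other projects into $W$. Thus $\pi H(x,s)$ is $\pi E_i\chi_i(x)$ multiplied on one side by an element of $W$. Since $W$ is symmetric, $\pi H\neq e$ on $\partial O\times[0,1]$.

At $s=0$ and $s=1$ we have $\pi H=\pi E_i\chi_i$. The two gains sum to more than $h_i$. Hence there is $\nu_0$ such that, on the solutions of $\pi H=e$, we have $\nu H<\nu_0$ at $s=0$ and $\nu H>\nu_0$ at $s=1$.

First deform $\nu H-\nu_0$ linearly to $2s-1$. Then deform $\pi H(x,s)$ to $\pi H(x,0)$ through $\pi H(x,\theta s)$, $\theta\in[0,1]$. Neither homotopy takes the value $(e,0)$ on the boundary of $O\times(0,1)$. The final map is a Cartesian product, so
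\[
\deg\bigl((\pi H,\nu H),O\times(0,1),(e,\nu_0)\bigr)=\deg(\pi E_i\chi_i,O,e)\neq0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:min}}

If Theorem~\ref{thm:main}(iii) holds for $L$, then Eq.~\eqref{eq:diff} shows that $\approx_{L'}$ equals $\approx_L$ for all $L'\geq L$. So the relation $\approx_L$ does not depend on the representation. It suffices to treat the stock constructed above, since part (ii) then identifies every other reduced representation with it.

\step{Step 1: Uniqueness}
Let $z_0=Z'(x^*)$, and define a continuous $\Phi:X\to G'$ by $\Phi(Z(x))=z_0^{-1}Z'(x)$. By Eq.~\eqref{eq:diff} for $Z'$,
\begin{equation}
\label{eq:phi}
\Phi(\Gamma_wy)^{-1}\Phi(\Gamma_wz)=(\alpha')^{|w|}\bigl(\Phi(y)^{-1}\Phi(z)\bigr).
\end{equation}
With $w=\kappa(y)$ this gives $\Phi(\lambda(y,z))=(\alpha')^t(\Phi(y)^{-1}\Phi(z))$. In particular $\Phi\beta=(\alpha')^t\Phi$. Extend $\Phi$ by $(\alpha')^{-nt}\Phi\beta^n$ on $X_n$. The extension is continuous, and it is a homomorphism by Eq.~\eqref{eq:lambda}. Eq.~\eqref{eq:phi} with $|w|=1$ and $y=e$ gives $\Phi\alpha=\alpha'\Phi$.

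If $Z'$ separates the classes, then $\Phi$ is injective on $X$, and hence on every $X_n$. If $Z'(\cH)$ has interior, then $\Phi(G)$ is an open subgroup of the connected group $G'$, so $\Phi$ is onto.

\step{Step 2: The lower bound}
Let $d=\dim G$, and suppose the memory is $k$-compressible with $k<d$. Define $P:\cC^t\to G$ by $P(u)=\Gamma_ue$. Since $P(\kappa(y))=\beta(y)^{-1}$ for $y\in X$, the image of $P$ has nonempty interior. For $n=n_d$ and $u=u_1\cdots u_n$ with $u_i\in\cC^t$,
\[
F(u)=Z(ux^0)=P(u_1)\,\beta(P(u_2))\cdots\beta^{n-1}(P(u_n))\,\beta^n(Z(x^0)).
\]
By Lemma~\ref{lem:degree}, $F$ is essential at some $y$.

The map $F$ is constant on the fibers of $\phi_{nt}$. So $F=\theta\circ\phi_{nt}$ for a continuous map $\theta$ from a compact subset of $\R^k$ to $G\cong\R^d$. Approximate $\theta$ uniformly by a polynomial map. Its image has measure zero because $k<d$, so after an arbitrarily small translation it misses $y$. This contradicts the stability of a nonzero degree under small perturbations.

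Finally, if the memory is persistent, then $u\mapsto Z(ux^0)$ is a summary of dimension $d$. \qed

\subsection{Proofs of Corollaries~\ref{cor:linear} and~\ref{cor:dp}}

Nilpotent Lie algebras of dimension at most two are abelian. Corollary~\ref{cor:linear} therefore follows from Theorems~\ref{thm:main} and~\ref{thm:min}(i), with $g=0$ if $G$ is trivial.

For Corollary~\ref{cor:dp}, the set of feasible plans is nonempty and compact. Both this set and the utility on it depend only on $(\omega,\xi)$. Select an optimal plan for each such pair, and let the policy prescribe its first consumption. By dynamic consistency, an optimal plan stays optimal when its continuations are replaced by the selected ones. Repeating this gives optimal plans that follow the policy for any finite number of periods. They converge to the plan induced by the policy, which is optimal by continuity. In the last case of the corollary, make the selection as a function of the current state and $\xi$. \qed

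\section{Proofs for Section~\ref{sec:state} (State-Contingent Memory)}

We apply the classification along periodic state paths, and then match the resulting groups by the following lemma.

\begin{lem}[Rigidity]
\label{lem:rigid}
Let $G,G'$ be simply connected Lie groups, and let $Q_1,Q_2$ be compact convex sets with base points. Let $A:Q_1\to G$, $B:Q_2\to G$, $A':Q_1\to G'$, and $B':Q_2\to G'$ be continuous. Suppose each map sends its base point to the identity and has an image with nonempty interior, and
\[
A(u)B(v)=A(u')B(v')\iff A'(u)B'(v)=A'(u')B'(v').
\]
Then there is a unique isomorphism $\Phi:G\to G'$ with $B'=\Phi B$, and it satisfies $A'=\Phi A$.
\end{lem}

\begin{proof}
Taking $u=u'$ shows that $\eta(B(v))=B'(v)$ defines a continuous map on $B(Q_2)$. Fix an interior point $y_0$ of $B(Q_2)$. Choose a neighborhood $W$ of $e$ with $W\subseteq A(Q_1)^{-1}A(Q_1)$ and $Wy_0\subseteq B(Q_2)$. For $\delta\in W$, put $\Phi(\delta)=\eta(\delta y_0)\eta(y_0)^{-1}$. Whenever $\delta=A(u')^{-1}A(u)\in W$ and $y,\delta y\in B(Q_2)$, the hypothesis gives
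\[
\eta(\delta y)\eta(y)^{-1}=A'(u')^{-1}A'(u)=\Phi(\delta).
\]
Taking $y=\delta'y_0$ yields $\Phi(\delta\delta')=\Phi(\delta)\Phi(\delta')$ near $e$. So $\Phi$ agrees near $e$ with a continuous homomorphism, which we also call $\Phi$.

The display shows that $\Phi(B(v))^{-1}B'(v)$ and $A'(u)\Phi(A(u))^{-1}$ are locally constant. Both equal $e$ at the base points, and hence everywhere. By symmetry there is a continuous homomorphism $\Phi'$ with $B=\Phi'B'$. The images of $B$ and $B'$ generate their groups, so $\Phi'=\Phi^{-1}$ and $\Phi$ is unique.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:state}}

Under (ii), the maps $Z_\sigma$ in exponential coordinates give (i). Assume (i). Let $\bar s$ be the first entry of $\omega^0$, and fix $r\in\cC$.

\step{Step 1: A state path that offsets every past}
We claim that there are $t\geq1$ and $\tau\in\cS^t$, with first entry $\bar s$, such that
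\begin{equation}
\label{eq:tau}
\bigcap_{x\in\cH}\bigl[\{\tau\omega\}\times\cC^tx\bigr]\neq\emptyset\quad\text{for every }\omega\text{ with first entry }\bar s.
\end{equation}
Here brackets denote images in $(\Omega\times\cH)/\odot$.

Suppose not, and start with $\tau_0=(\bar s)$. Given $\tau_j\in\cS^{t_j}$, some $\omega$ and finitely many pasts give an empty intersection. Truncating all of them sufficiently late gives $\sigma_j\in\cS^{m_j}$ and a finite $B_j\subseteq\cC^{m_j}$ with
\[
\bigcap_{b\in B_j}\bigl[\tau_j\sigma_j\Omega\times\cC^{t_j}b\cH\bigr]=\emptyset.
\]
Put $\tau_{j+1}=\tau_j\sigma_j$. Apply Lemma~\ref{lem:fiber} to $q\mapsto\phi_{\tau_{k+1}}(rq_0\cdots q_k)$ on $\prod_{j=0}^k\cC^{m_j}$. The class of the resulting fiber lies in one of these empty intersections, a contradiction.

\step{Step 2: Periodic paths}
Fix a finite state path $\sigma$, possibly empty. Let $\rho=\bar s\sigma\tau\tau$ and $n=|\rho|$. Regard $\cH$ as $(\cC^n)^{\mathbb N}$, and write $x\approx y$ if $(\rho^\infty,x)\odot(\rho^\infty,y)$. This is a memory for the consumption set $\cC^n$. By Axiom~\ref{ax:state} and (i), it is separable, persistent, and $k$-compressible. Theorems~\ref{thm:main} and~\ref{thm:min} represent it, with $L=0$, by the level $Z$ of a reduced stock on a group $G^\sigma$ with $\dim G^\sigma\leq k$.

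\step{Step 3: Factoring one period}
Let $w\in\cC^j$ with $j\leq n$. By (C1) there are words $\kappa,\kappa'$ over $\cC^n$, of equal length, with $\kappa wr^\infty\approx\kappa'r^jr^\infty$. Axiom~\ref{ax:state}(i) gives $\kappa wy\approx\kappa'r^jy$ for every $y\in\cH$. By Eq.~\eqref{eq:diff}, $Z(wr^\infty)^{-1}Z(wy)=Z(r^\infty)^{-1}Z(r^jy)$.

Put $\gamma_i(c)=Z(r^{i-1}cr^\infty)Z(r^\infty)^{-1}$, so that $\gamma_i(r)=e$. Induction on $j$ now yields
\begin{equation}
\label{eq:factor}
Z(wy)=\gamma_1(w_1)\cdots\gamma_j(w_j)\,Z(r^jy).
\end{equation}
Consider a block of consecutive positions in $\rho$, and the product of its factors $\gamma_i$. By Eq.~\eqref{eq:factor} and Axiom~\ref{ax:state}(ii), two words have the same block product exactly when they give equivalent histories at the end of the block. By Axiom~\ref{ax:state}(i), this depends only on the states in the block and the state just before it in time.

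\step{Step 4: Interior}
Let one of the two copies of $\tau$ occupy positions $i+1,\ldots,i+t$, with block product $F$. The state just before it in time is $\bar s$. By Eq.~\eqref{eq:tau}, for every $y$ we can choose $u\in\cC^t$ so that $r^iuy$ lies in one fixed class. Then $F(u)Z(r^{i+t}y)$ is constant, by Eq.~\eqref{eq:factor}. The values $Z(r^{i+t}y)$ include $Z(r^n\cH)$, which has nonempty interior. Hence the image of $F$ has nonempty interior.

\step{Step 5: Matching the groups}
Let $\sigma=\sigma''\sigma'$, so that $\sigma'$ is the earlier part of $\sigma$. The periods built from $\sigma$ and $\sigma'$ both contain the block $\sigma'\tau\tau$, preceded in time by $\bar s$. Apply Lemma~\ref{lem:rigid} to the products over $\sigma'\tau$ and over the last $\tau$, with the constant words in $r$ as base points. Its hypotheses hold by Steps~3 and~4.

We obtain an isomorphism $\Phi^{\sigma,\sigma'}:G^\sigma\to G^{\sigma'}$. Setting all but one letter equal to $r$ shows that it matches the individual factors in this block. Uniqueness gives $\Phi^{\sigma,\emptyset}=\Phi^{\sigma',\emptyset}\Phi^{\sigma,\sigma'}$.

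Let $G=G^\emptyset$. For nonempty $\sigma$, let $g_\sigma$ be the image under $\Phi^{\sigma,\emptyset}$ of the factor at the newest position of $\sigma$. By the compatibility just shown, $Z_\sigma$ is the image under $\Phi^{\sigma,\emptyset}$ of the block product over $\sigma$. That block is preceded in time by $\bar s$, so Step~3 gives $Z_\sigma(u)=Z_\sigma(v)$ if and only if $u\odot_\sigma v$. \qed

\end{document}
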